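# A short proof of the Jackson-type inequality for spherical neural networks with doubling weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical neural networks (SNNs) built from cap averages at minimal Riesz energy points are explicit, well localized approximants. Lin, Zeng, Xu, and Xu (2015) gave a Jackson-type inequality for them in $L^p$ with doubling weights. In this paper, we prove that inequality, for all $1\le p<\infty$ and $s\ge d-1$, by a shorter route. The error is bounded pointwise by one local oscillation function and a small multiple of its mean, and this function is estimated by one average over the rotation group. We also prove the facts about weights and minimal energy points that the original argument quotes, so that the proof is self-contained.

**Keywords:** Spherical neural networks; Doubling weight; Minimal Riesz energy points; Local oscillation; Jackson-type inequality

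## 1. Introduction

Many measurements in the earth sciences and in astronomy are indexed by the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$. A model for such data should resolve local features and allow some regions to count more than others. Spherical neural networks (SNNs), which are functions of the form

$$\sum_{i=1}^n c_i\,\sigma(h_i(x)),\qquad c_i\in\mathbf R,\quad h_i:\mathbf S^d\to\mathbf R,$$

can meet the first demand. The second leads to error estimates in weighted norms.

The SNNs considered here descend from the univariate networks of Chen (1993), in which consecutive differences of function values are multiplied by steep sigmoids, so that the sum nearly telescopes. Lin, Cao, Chang, and Xu (2012) carried this device to the sphere by measuring distance along a path through the nodes. Lin, Zeng, Xu, and Xu (2015) then took minimal Riesz energy points as nodes and cap averages as values. Their Theorem 3.1 is a network analogue of the weighted Jackson inequality of Dai (2006) for spherical polynomials.

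The only proof of that theorem known to us is the original one. It quotes four lemmas on weights and nodes, develops four more on cap averages, and splits the network error into four sums.

Our purpose is to give a simpler proof, which differs in three respects. First, a single estimate for the local oscillation of $f$ replaces the four lemmas on cap averages. Second, the network is compared with $f(x)$ itself, point by point, so no intermediate approximant and no weighted double sums occur. These two steps, Sections 4.3 and 4.4, replace the whole proof section of Lin et al. (2015). Third, none of their lemmas is assumed. The background facts are proved in Sections 4.1 and 4.2, including a range of $s$ for which we know no earlier proof.

Section 2 fixes notation and states three lemmas. Section 3 describes the SNNs and states the theorem. All proofs are in Section 4.

## 2. Preliminaries

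Let $d(x,y)=\arccos(x\cdot y)$, let $|\cdot|$ be the Euclidean norm, and let $dx$ be surface measure normalized to have total mass one. The letters $c,C$ denote positive constants independent of $f$, $m$ and $n$, and $a\sim b$ means $cb\le a\le Cb$. The cap $D(x,t)=\{y:d(x,y)\le t\}$ has measure $D(t)\sim\min(t,1)^d$.

### 2.1. Doubling weight

A nonzero integrable function $W\ge0$ is a doubling weight, with doubling constant $L$, if $\int_{D(x,2t)}W\le L\int_{D(x,t)}W$ for all $x$ and all $t>0$. For $m\in\mathbf N$ and $1\le p<\infty$, put

$$W_m(x)=m^d\int_{D(x,1/m)}W(y)\,dy,\qquad \|g\|_{p,W_m}^p=\int_{\mathbf S^d}|g(x)|^pW_m(x)\,dx .$$

As in the proofs of Lin et al. (2015), the modulus of smoothness is taken in this norm:

$$\omega(f,t)_{p,W_m}=\sup_{\rho\in O_t}\|f-f\circ\rho\|_{p,W_m},\qquad O_t=\{\rho\in SO(d+1):\max_x d(x,\rho x)\le t\}.$$

The following elementary fact is due to Dai (2006, Lemma 2.1).

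**Lemma 2.1.** *With $l=\log_2L$, we have $W_m(x)\le L(1+m\,d(x,y))^l\,W_m(y)$ for all $x,y\in\mathbf S^d$.*

Any other $l>0$ for which this inequality holds, with some constant in place of $L$, serves equally well below.

### 2.2. Minimal Riesz energy points on the sphere

A set $\Xi_n=\{x_1,\dots,x_n\}\subset\mathbf S^d$, $n\ge2$, is a minimal $s$-energy configuration if it minimizes $\sum_{i\ne j}|x_i-x_j|^{-s}$ among all $n$-point sets. For $s=0$ the summand is $-\log|x_i-x_j|$. The mesh norm and the separation of $\Xi_n$ are

$$h=\max_x\min_j d(x,x_j),\qquad q=\min_{i\ne j}|x_i-x_j| .$$

**Lemma 2.2.** *If $\Xi_n$ is a minimal $s$-energy configuration with $s\ge d-1$, then $h\sim q\sim n^{-1/d}$, with constants depending only on $d$ and $s$.*

Much of this lemma is known. The case $s=d-1$ goes back to Dahlberg (1978). For $s>d$, see Kuijlaars and Saff (1998), Damelin and Maymeskul (2005), and Hardin, Saff, and Whitehouse (2012). The bound on $q$ for $d-1<s<d$ is due to Kuijlaars, Saff, and Sun (2007).

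For $d\ge2$, however, we know no earlier proof of the bound on $h$ when $d-1<s\le d$, although Lin et al. (2015, Lemma 2.3) quote it. The same applies to the bound on $q$ when $s=d$, where Hardin et al. (2012, Section 2) record only $q\ge c(n\log n)^{-1/d}$. We therefore prove the lemma in full.

The idea of extending the potential off the sphere and applying a maximum principle comes from Dahlberg (1978). Our extension is a spherical form of that of Caffarelli and Silvestre (2007), which Petrache and Serfaty (2017) used, following an argument of Lieb, to prove separation for $s<d$. The subharmonicity of the Riesz kernel on $\mathbf S^d$ is also known; see Bilyk, Kryvonos, Matzke, and Saff (2026).

### 2.3. Spherical cap average and local oscillation

For $f\in L^1(\mathbf S^d)$ and $t>0$, define

$$f_t(x)=\frac1{D(t)}\int_{D(x,t)}f(y)\,dy,\qquad G_t(x)=\frac1{D(t)}\int_{D(x,t)}|f(x)-f(y)|\,dy .$$

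**Lemma 2.3.** *Let $1\le p<\infty$, $M\ge1$, $0<\delta\le M/m$ and $0<t\le M\delta$. Then, for every $f\in L^p(\mathbf S^d)$,*

$$\|G_t\|_{p,W_m}\le C\,\omega(f,\delta)_{p,W_m},$$

*where $C$ depends only on $d$, $p$, $L$ and $M$.*

The proof averages over rotations, a standard technique for this modulus (Ditzian, 2004; Dai, Ditzian, & Huang, 2010). Its last step reproves a special case of Dai (2006, Lemma 2.2).

## 3. Weighted Jackson-type inequality for SNNs

### 3.1. Construction of the SNNs

We recall the construction of Lin et al. (2015). Fix $\kappa\ge1$ and number the nodes so that

$$d(x_i,x_{i+1})\le\kappa h,\qquad 1\le i<n. \tag{3.1}$$

Give each $x\in\mathbf S^d$ a label $k(x)$, measurably, so that

$$x\in D(x_{k(x)},h),\qquad |k(x_i)-i|\le\kappa\quad(1\le i\le n). \tag{3.2}$$

For instance, each node may carry its own index and every other point the smallest admissible index. Write $k=k(x)$, $j=k(y)$ and $x_{n+1}=x_n$. The general distance is $\bar d(x,y)=d(x,y)$ if $j=k$, and otherwise

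$$\bar d(x,y)=\sum_{i=\min(j,k)}^{\max(j,k)}d(x_i,x_{i+1})+d(x_k,x)+d(x_j,y).$$

Let $\sigma:\mathbf R\to\mathbf R$ be measurable, with $\|\sigma\|=\sup|\sigma|<\infty$ and with limits $0$ at $-\infty$ and $1$ at $+\infty$. Choose $A>0$ such that

$$|\sigma(t)|\le n^{-1-l/p}\ \text{ for } t\le-Ah,\qquad |\sigma(t)-1|\le n^{-1-l/p}\ \text{ for } t>Ah. \tag{3.3}$$

The network is

$$N^A_{n,\sigma}(x)=f_h(x_1)+\sum_{i=1}^{n-1}\big(f_h(x_{i+1})-f_h(x_i)\big)\,\sigma\Big(A\big(\bar d(x_1,x)-\bar d(x_1,x_i)\big)\Big). \tag{3.4}$$

Two points of the original description have been made precise.

- **The numbering.** Lin et al. (2015) ask for (3.1) with $\kappa=1$. That case is included here, but it cannot always be arranged: equally spaced points on the circle are $2h$ apart. The value $\kappa=6$ is always possible. Indeed, the closed caps $D(x_i,h)$ cover the sphere, so the graph joining nodes at distance at most $2h$ is connected. The vertices of a finite connected graph can be listed so that consecutive ones are at most three edges apart (Sekanina, 1960).

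- **The labels of the nodes.** Lin et al. (2015) label points by the smallest admissible index and use the second condition in (3.2) tacitly. Their Section 4.5 takes $\bar d(x_1,x)-\bar d(x_1,x_i)\le-h$ for $x\in D(x_j,h)$ and $i>j+u$, with $u$ bounded. At $x=x_i$ this forces $0\le i-k(x_i)\le u$. We therefore regard the condition as part of the construction, and make no claim about labellings that violate it. Labelling by Voronoi cells, as in Lin, Zeng, and Zhang (2016), also satisfies (3.2).

### 3.2. Jackson-type error estimate

The following is Theorem 3.1 of Lin et al. (2015).

**Theorem 3.1.** *Let $1\le p<\infty$ and $n\sim m^d$. Let $W$ be a doubling weight and $\Xi_n$ a minimal $s$-energy configuration with $s\ge d-1$. Let $\sigma$ and $A$ be as in Section 3.1. Then, for every $f\in L^p(\mathbf S^d)$, the network (3.4) satisfies*

$$\|f-N^A_{n,\sigma}\|_{p,W_m}\le C\,\omega\big(f,n^{-1/d}\big)_{p,W_m}.$$

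*Once $\|\sigma\|$, $\kappa$ and the constants in $n\sim m^d$ are fixed, $C$ depends only on $s$, $l$, $d$ and $p$.*

The theorem follows from the pointwise estimate

$$|f(x)-N^A_{n,\sigma}(x)|\le C\,G_t(x)+C\,n^{-l/p}\int_{\mathbf S^d}G_t(y)\,dy, \tag{3.5}$$

where $t$ is a fixed multiple of $h$. The first term accounts for the boundedly many neurons whose index is close to $k(x)$, and the second for all the others. Minimality of the energy enters only through Lemma 2.2. The theorem thus holds for any nodes with $h\le Cq$.

## 4. Proofs

### 4.1. Proof of Lemma 2.1

Let $j\ge0$ be the least integer with $2^j\ge1+m\,d(x,y)$. Then $D(x,1/m)\subset D(y,2^j/m)$, so $W_m(x)\le L^jW_m(y)$. Moreover, $L^j=2^{jl}\le L(1+m\,d(x,y))^l$. ∎

### 4.2. Proof of Lemma 2.2

In this proof, constants depend only on $d$ and $s$. Let $z\in\mathbf S^d$ be farthest from $\Xi_n$, and write $\min_j|z-x_j|=Hq$, so that $h\sim Hq$. The caps $D(x_i,q/2)$ have disjoint interiors and the caps $D(x_i,h)$ cover the sphere. Hence $q\le Cn^{-1/d}$ and $h\ge cn^{-1/d}$. It suffices to show $H\le C$, and we may assume $H\ge1$.

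**The case $d=1$.** This is the classical convexity argument of Fejes Tóth (1956). List the arguments of the nodes increasingly, with $\theta_{i+n}=\theta_i+2\pi$. The energy is $\sum_{k=1}^{n-1}\sum_{i=1}^n\phi(\theta_{i+k}-\theta_i)$, where $\phi(\theta)$ is $(2\sin\frac\theta2)^{-s}$ or $-\log(2\sin\frac\theta2)$. Since $\phi$ is strictly convex on $(0,2\pi)$, the inner sum is at least $n\phi(2\pi k/n)$. Equality for all $k$ holds exactly for equally spaced points, so minimizers are equally spaced.

From now on $d\ge2$, so $s\ge1$. Number the nodes so that $|x_1-x_2|=q$, and put

$$U(y)=\sum_j|y-x_j|^{-s},\qquad U_i(y)=\sum_{j\ne i}|y-x_j|^{-s},\qquad\lambda=\min_{\mathbf S^d}U .$$

Moving one node cannot lower the energy, so

$$U_i(x_i)=\min_{\mathbf S^d}U_i\le\lambda. \tag{4.1}$$

At most $C(t/q)^d$ nodes lie within distance $t\ge q/2$ of any point. Summing over dyadic shells gives, for fixed $b>d$,

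$$\sum_{j:\,|y-x_j|\ge t}|y-x_j|^{-b}\le C_b\,q^{-d}t^{d-b},\qquad t\ge q/2. \tag{4.2}$$

**The case $s>d$.** By (4.1) and (4.2), $q^{-s}\le U_1(x_1)\le U(z)\le Cq^{-s}H^{d-s}$. Thus $H\le C$.

**The case $d-1\le s\le d$.** For $\tau\ge0$, let

$$K(x,y,\tau)=(|x-y|^2+\tau)^{-s/2},\qquad U(y,\tau)=\sum_jK(x_j,y,\tau).$$

By the mean value theorem,

$$0\le K(x,y,0)-K(x,y,\tau)\le\tfrac s2\,\tau\,|x-y|^{-s-2}. \tag{4.3}$$

On functions of $g=|x-y|^2$, the spherical Laplacian is $\Delta_y=g(4-g)\partial_g^2+d(2-g)\partial_g$. Using $g(4-g)+\tau(4+\tau)=(g+\tau)(4+\tau-g)$, we find that, wherever $g+\tau>0$,

$$\Delta_yK+\tau(4+\tau)\,\partial_\tau^2K+(s+2-d)(2+\tau)\,\partial_\tau K=\gamma K,\qquad \gamma=\tfrac s4(2d-2-s)\ge0. \tag{4.4}$$

*Step 1: the potential is almost constant.* We show that there is $\epsilon=\epsilon(d,s)\in(0,\frac12]$ such that, with $\tau_0=\epsilon^2q^2$,

$$\lambda-\tfrac14q^{-s}\le U(y,\tau_0)\le\lambda+Cq^{-s},\qquad y\in\mathbf S^d. \tag{4.5}$$

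Let $B_i=\{y\in\mathbf S^d:|y-x_i|\le q/2\}$. The gradient of $U_i$ vanishes at $x_i$ by (4.1). On $B_i$, its second derivatives along geodesics are bounded by $C\sum_{j\ne i}|y-x_j|^{-s-2}\le Cq^{-s-2}$. Hence $U_i$ varies by at most $Cq^{-s}$ on $B_i$. Now $U_i(x_i)\le\lambda$, while $U_i\ge\lambda-(q/2)^{-s}$ on $\partial B_i$. Therefore

$$|U_i-\lambda|\le Cq^{-s}\quad\text{on }B_i. \tag{4.6}$$

For the lower bound in (4.5), let $0<\epsilon\le\alpha\le\frac12$ and let $x_i$ be a node nearest to $y$. The other nodes are at distance at least $q/2$ from $y$. By (4.2) and (4.3), passing from $\tau=0$ to $\tau_0$ lowers their total contribution by at most $C\epsilon^2q^{-s}$. Using (4.6) in the first case below, and (4.3) with $U\ge\lambda$ in the second, we get

$$U(y,\tau_0)\ge\begin{cases}\lambda+(2\alpha q)^{-s}-Cq^{-s},&|y-x_i|\le\alpha q,\\ \lambda-C\alpha^{-s-2}\epsilon^2q^{-s},&|y-x_i|>\alpha q.\end{cases}$$

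The lower bound follows on fixing first $\alpha$ and then $\epsilon$ small enough.

For $y\in B_i$, the upper bound follows from (4.6) and $U(y,\tau_0)\le(\epsilon q)^{-s}+U_i(y)$. Away from the nodes, (4.4) at $\tau=0$ gives $\Delta U>0$, because $\partial_\tau K<0$. So, outside the caps $B_i$, the function $U$ is bounded by its maximum on their boundaries. This maximum is at most $\lambda+Cq^{-s}$ by (4.6). Since $U(y,\tau_0)\le U(y)$, (4.5) is proved.

*Step 2: the maximum principle.* For $\tau>0$, let $I(\tau)=\int K(x,y,\tau)\,dx$, which does not depend on $y$. The function $V(y,\tau)=U(y,\tau)-nI(\tau)$ solves the elliptic equation (4.4), has mean zero in $y$, and tends uniformly to zero as $\tau\to\infty$.

By the weak maximum principle, a positive maximum or negative minimum of $V$ on $\mathbf S^d\times[\tau_0,T]$ is attained on the boundary. (This is immediate if $\gamma>0$. If $\gamma=0$, add a small multiple of $\pm\tau$.) Letting $T\to\infty$, we obtain

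$$\min V(\cdot,\tau_0)\le V(y,\tau)\le\max V(\cdot,\tau_0),\qquad\tau\ge\tau_0 .$$

Put $J(R)=nq^s\big(I(\tau_0)-I(R^2q^2)\big)$. Then (4.5) yields

$$-\tfrac14\le q^s\big(U(y,R^2q^2)-\lambda\big)+J(R)\le C,\qquad y\in\mathbf S^d,\ R\ge1. \tag{4.7}$$

Since $s+2>d$, the quantity

$$-\frac{d}{dr}I(r^2)=sr\int(|x-y|^2+r^2)^{-s/2-1}dx$$

is at most $Cr^{d-s-1}$ for all $r>0$, and at least $cr^{d-s-1}$ for $r\le2$. Integrating and using $s\le d$ gives

$$J(4)\le Cnq^d,\qquad J(R)\ge c\,nq^d\log R\quad(1\le R\le2/q). \tag{4.8}$$

*Step 3: two evaluations.* First take $y=x_1$ and $R=4$. Treating the terms of $x_1$ and $x_2$ separately, we have

$$U(x_1,16q^2)\le2(4q)^{-s}+U_1(x_1)-q^{-s}\le\lambda-\tfrac12q^{-s}.$$

So (4.7) gives $J(4)\ge\frac14$, and (4.8) gives $nq^d\ge c$.

Next take $y=z$ and $R=\sqrt H\le H\le2/q$. By (4.2), (4.3) and $s\ge d-1$,

$$U(z,Hq^2)\ge\lambda-CH^{d-s-1}q^{-s}\ge\lambda-Cq^{-s}.$$

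So (4.7) gives $J(\sqrt H)\le C$. By (4.8) and $nq^d\ge c$, this means $\log H\le C$. ∎

### 4.3. Proof of Lemma 2.3

Let $\mu$ be the Haar probability measure on $SO(d+1)$. For $t\le\pi$, the set $O_t$ is the operator-norm ball of radius $2\sin(t/2)$ about the identity in this compact manifold. Hence $\mu(O_t)\sim\min(t,1)^{d(d+1)/2}$, and $\mu(O_{3t})\le C\mu(O_t)$.

Fix $x$ and a measurable $g\ge0$. For $\rho\in O_t$ we have $\rho^{-1}D(x,t)\subset D(x,2t)$, so

$$\int_{D(x,t)}g(y)\,dy\le\int_{D(x,2t)}g(\rho y)\,dy .$$

Average this over $\rho\in O_t$. Each $y\in D(x,2t)$ equals $Qx$ for a plane rotation $Q\in O_{2t}$, and $O_tQ\subset O_{3t}$. By Fubini's theorem and the invariance of $\mu$,

$$\frac1{D(t)}\int_{D(x,t)}g\le\frac{D(2t)}{D(t)\,\mu(O_t)}\int_{O_{3t}}g(\rho x)\,d\mu(\rho)\le\frac C{\mu(O_{3t})}\int_{O_{3t}}g(\rho x)\,d\mu(\rho).$$

Take $g(y)=|f(x)-f(y)|^p$. By Jensen's inequality, the left side is at least $G_t(x)^p$. Integration against $W_m(x)\,dx$ gives $\|G_t\|_{p,W_m}\le C\omega(f,3t)_{p,W_m}$.

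Finally, let $j=\lceil3M\rceil$. A rotation lies in $O_r$ exactly when all angles in its normal form, taken in $[0,\pi]$, are at most $r$. Dividing the angles by $j$, we write any $\rho\in O_{3t}$ as $Q^j$ with $Q\in O_\delta$. Lemma 2.1 gives $W_m(Q^{-i}x)\le CW_m(x)$ for $0\le i<j$. Therefore

$$\|f-f\circ\rho\|_{p,W_m}\le\sum_{i=0}^{j-1}\|(f-f\circ Q)\circ Q^i\|_{p,W_m}\le C\omega(f,\delta)_{p,W_m}.\qquad∎$$

### 4.4. Proof of Theorem 3.1

Write $a_i=f_h(x_i)$, $S=\sum_{i<n}|a_{i+1}-a_i|$ and $P_i=\sum_{j<i}d(x_j,x_{j+1})$. By (3.1) and (3.2), $\bar d(x,y)$ differs from $|P_{k(x)}-P_{k(y)}|$ by at most $(\kappa+2)h$, and $|P_{k(x_i)}-P_i|\le\kappa^2h$. Hence, with $k=k(x)$,

$$\bar d(x_1,x)-\bar d(x_1,x_i)=P_k-P_i+O(h).$$

By Lemma 2.2, $|P_k-P_i|\ge|k-i|\,q\ge c|k-i|\,h$. So there is an integer $u=u(d,s,\kappa)$ such that the left side is greater than $h$ for $i<k-u$ and less than $-h$ for $i>k+u$. For these $i$, (3.3) shows that the $i$th sigmoid in (3.4) is within $n^{-1-l/p}$ of $1$ and of $0$, respectively. Comparing (3.4) with $a_k=a_1+\sum_{i<k}(a_{i+1}-a_i)$, we get

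$$|f(x)-N^A_{n,\sigma}(x)|\le|f(x)-a_k|+(1+\|\sigma\|)\sum_{|i-k|\le u}|a_{i+1}-a_i|+n^{-1-l/p}S, \tag{4.9}$$

where the sum is restricted to $1\le i<n$.

Let $t=(2+\kappa(u+1))h$ and $G=G_t$. If $x\in D(x_j,h)$ and $|i-j|\le u+1$, then $D(x_i,h)\subset D(x,t)$, and so

$$|f(x)-a_i|\le\frac{D(t)}{D(h)}\,G(x)\le CG(x). \tag{4.10}$$

With $j=k$, this bounds the first two terms on the right of (4.9) by $CG(x)$.

It also bounds $S$. By (4.10), $|a_{i+1}-a_i|\le CG$ on $D(x_i,h)$. Average this over $D(x_i,\min(h,q/2))$. These caps have disjoint interiors and, by Lemma 2.2, measure at least $c/n$. Thus $S\le Cn\int G$, and (3.5) follows.

It remains to take norms. By Lemma 2.1, $W_m$ is positive and $\max W_m\le Cm^l\min W_m\le Cn^l\min W_m$. Hence the constant term in (3.5) satisfies

$$\Big\|\,n^{-l/p}\!\int G\,\Big\|_{p,W_m}^p\le n^{-l}\,(\max W_m)\int G^p\le C\int G^p\,W_m .$$

Since $t\sim n^{-1/d}\sim1/m$, Lemma 2.3 applies with $\delta=n^{-1/d}$ and gives

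$$\|f-N^A_{n,\sigma}\|_{p,W_m}\le C\|G\|_{p,W_m}\le C\,\omega\big(f,n^{-1/d}\big)_{p,W_m}.\qquad∎$$
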